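\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{algorithm,algpseudocode}
\usepackage{paralist}
\usepackage[round]{natbib}

\algnotext{EndIf}
\algnotext{EndFor}
\algnotext{EndWhile}
\algnotext{EndFunction}

\newcommand{\Atoms}{\mathcal{P}}
\newcommand{\Ag}{\mathcal{AG}}
\newcommand{\Act}{\mathcal{A}}
\newcommand{\Dom}{\mathcal{D}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\md}{\mathit{md}}
\newcommand{\rd}{\mathit{rd}}
\newcommand{\rk}{\mathit{rk}}
\newcommand{\hgt}{\mathit{ht}}
\newcommand{\tell}{\mathit{tell}}
\newcommand{\ans}{\mathit{ans}}
\newcommand{\leg}{\mathit{leg}}
\newcommand{\Poss}{\mathit{Poss}}
\newcommand{\acc}{\mathit{acc}}
\newcommand{\rt}{\mathit{root}}
\newcommand{\bisim}{\leftrightarroweq}
\newcommand{\canon}[2]{\llfloor #1\rrfloor^{\star}_{#2}}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
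\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Reasoning Depth in Epistemic Planning with\\ Sincere Factual Messages: A Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Depth-bounded epistemic planning budgets one level of reasoning for each action whose precondition asks that an agent know a fact. We determine when this cost is real for ordinary communication. We work in S5 dynamic epistemic logic without common knowledge operators. A message lets a member of a group tell the group an unchanging propositional fact that she knows, while outsiders know only that it may have been sent. The answer depends on how the groups overlap. If any two groups are nested or disjoint, then one computable depth suffices for plans of every length and for every initial state, and plan existence is decidable. This remains true if we add arbitrary propositional actions that leave the communicated facts unchanged. For every other family of groups there is a fixed set of messages for which the required depth grows linearly with plan length and plan existence is undecidable. In particular, when one agent has private lines to two others, it is undecidable whether such messages can bring her to know a given atom.
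\end{abstract}

\section{Introduction}
In \emph{epistemic planning}, both the goal and the preconditions of actions may refer to what agents know. The framework based on dynamic epistemic logic (DEL) represents states and actions by Kripke structures \citep{BMS98,BA11}. Its plan existence problem is undecidable \citep{BA11}, even without postconditions \citep{AB13}. Later work obtained undecidability with preconditions of modal depth two \citep{CMS16}, with depth one and propositional postconditions \citep{LPS18}, and finally with depth one and no postconditions \citep{Ach26}. The problem is decidable if all actions are propositional \citep{YWL13,AMP14}; see \citet{BCPS20} for a survey. Propositional actions, however, cannot express that a speaker must know what she says.

\citet{BBM24} proposed to treat \emph{reasoning depth} as a resource. Their planner represents each state up to modal depth $b$ and raises $b$ until it finds a plan. Its completeness guarantee adds up the modal depths of the actions of the plan, so $n$ sincere messages may cost $n$ levels. On unsolvable tasks it does not stop. The cost is real for announcements of \emph{ignorance}, as in the Consecutive Numbers puzzle. Outside that puzzle, they observed an average depth of only $2.4$, and they suggested exploring why low depths are so often enough.

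We take up this question for the most basic action with a modal precondition: an agent tells a group a fact that she knows. One might expect such messages to be harmless. Knowledge of an unchanging fact is never lost, and there are only finitely many facts to tell. But a listener also learns that the speaker \emph{could already know} the fact, and this depends on what others could have told the speaker in private. We show that the shape of the communication network decides whether this regress ends. Call a family of groups \emph{laminar} if any two of them are nested or disjoint. For S5 agents and messages about unchanging propositional facts, we prove four results.
\begin{compactenum}
\item Over a laminar network with at most $h$ nested groups, $m$ different messages require depth at most $(m+1)^h$ beyond that of the goal, however long the plan is. Propositional actions that preserve the communicated facts may be added freely.
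\item This gives a terminating planner for a class that extends the S5 propositional fragment with modal actions, which a plan may use any number of times. The problem is fixed-parameter tractable in the numbers of agents and atoms and the depth of the goal.
\item Over every non-laminar network, plan existence is undecidable for a fixed set of $58$ messages with atomic contents and a goal $\Box_i q$.
\item For the same messages and goal, plans of length $n$ require depth $\Theta(n)$.
\end{compactenum}

The closest undecidability result is that of \citet{Ach26}. It needs only two agents, where ours needs three. Its event models are built from an instance of Post's problem and test both knowledge and ignorance. Our actions are fixed instances of one standard two-event schema, with preconditions $\Box_i p$ and $\top$. The schema is the announcement to a group with suspicious outsiders of \citet{BMS98}. Truthful messages over a hypergraph of groups were studied, under other semantics and with other aims, by \citet{AWZ09} and \citet{WSE10}. The idea of classifying networks by decidability comes from distributed synthesis \citep{PR90,FS05}. The criterion there concerns incomparable information, which laminar networks allow.

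\section{Preliminaries}
\paragraph{Dynamic Epistemic Logic}
Formulas are built from a finite set $\Atoms$ of atoms using $\neg$, $\wedge$ and $\Box_i$, for $i$ in a finite set $\Ag$ of agents. The \emph{modal depth} $\md(\phi)$ is the maximal nesting of boxes in $\phi$. \emph{Throughout the paper, all accessibility relations of states and actions are equivalence relations.}

A \emph{model} $M$ has a finite set of worlds, a relation $\sim_i$ for each agent, and a set of true atoms at each world. A \emph{state} $(M,w)$ singles out an actual world. The formula $\Box_i\phi$ holds at $w$ if $\phi$ holds at all $w'\sim_i w$. An \emph{action} $\alpha$ has a finite set of events, a relation $\sim_i$ on them for each agent, formulas $\mathit{pre}(e)$ and $\mathit{post}(e,p)$ for each event $e$ and atom $p$, and an actual event. We write $\md(\alpha)$ for the largest depth of these formulas, and call $\alpha$ \emph{propositional} if $\md(\alpha)=0$.

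\begin{definition}[Product Update]
The worlds of $M\otimes\alpha$ are the pairs $(w,e)$ with $(M,w)\models\mathit{pre}(e)$. We have $(w,e)\sim_i(w',e')$ iff $w\sim_i w'$ and $e\sim_i e'$. An atom $p$ holds at $(w,e)$ iff $(M,w)\models\mathit{post}(e,p)$. An action with actual event $e$ is \emph{applicable} in $s=(M,w)$ if $s\models\mathit{pre}(e)$, and then $s\otimes\alpha=(M\otimes\alpha,(w,e))$.
\end{definition}

\paragraph{Epistemic Planning}
A \emph{domain} $\Dom=(\Act,\phi_g)$ is a finite set of actions together with a goal formula. Adding a state $s$ gives a \emph{task} $T=(s,\Act,\phi_g)$. A \emph{solution} from $s$ is a sequence of actions of $\Act$ that can be applied in turn from $s$ and leads to a state satisfying $\phi_g$. \emph{Plan existence} asks whether a task has a solution. We put $\mathsf a=|\Ag|$, $\mathsf p=|\Atoms|$, $\mathsf c=\max_{\alpha\in\Act}\md(\alpha)$ and $\mathsf o=\md(\phi_g)$.

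\paragraph{Bisimulations}
Two states are \emph{$b$-bisimilar}, written $s\bisim_b s'$, iff they satisfy the same formulas of depth at most $b$. The number of $\bisim_b$-classes is finite and is bounded by a computable function of $b$, $\mathsf a$ and $\mathsf p$ \citep{BRV01}. We use the following results. The second builds on \citet{BL23}.

\begin{proposition}[\citealp{BBM24}]\label{prop:bbm}
\mbox{}
\begin{compactenum}
\item Each state $s$ has a computable \emph{canonical $b$-contraction} $\canon{s}{b}$, and $\canon{s}{b}=\canon{s'}{b}$ iff $s\bisim_b s'$.
\item If $s\bisim_{\mathsf cn+\mathsf o}s'$, then $s$ and $s'$ have the same solutions of length at most $n$.
\item The procedure \textnormal{\textsc{BoundedSearch}}$(T,b)$ runs in time $|T|^{O(1)}f(b,\mathsf a,\mathsf p)$ for a computable $f$. For $b\ge\mathsf o$ it returns only solutions. It finds one if $b=\mathsf cn+\mathsf o$ and $T$ has a solution of length $n$.
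\end{compactenum}
\end{proposition}

\section{Messages, Networks and Reasoning Depth}
\begin{definition}[Messages]
Let $i\in G\subseteq\Ag$ and let $\phi$ be propositional. The \emph{message} $\tell(i,G,\phi)$ has an actual event \emph{sent}, with precondition $\Box_i\phi$, and an event \emph{silent}, with precondition $\top$. Neither changes any atom. Exactly the members of $G$ distinguish the two events, and we say that they \emph{hear} the message. We call $i$ its \emph{speaker}, $G$ its \emph{channel} and $\phi$ its \emph{content}.
\end{definition}

As always in DEL, the event model is commonly known. So outsiders know which message may have been sent at each step, but not whether it was.

\begin{definition}[Networks]\label{def:net}
A \emph{network} $\Net$ is a set of nonempty subsets of $\Ag$, called channels. Two channels \emph{cross} if they intersect and neither contains the other. The network is \emph{laminar} if no two channels cross. Its \emph{height} is the largest number of channels in a chain under inclusion.

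A domain is \emph{over} $\Net$ if each of its actions is either propositional or a message on a channel of $\Net$, and $\mathit{post}(e,p)=p$ for all events $e$ and all atoms $p$ that occur in the content of a message.
\end{definition}

\begin{example}\label{ex:timing}
Take agents $0,1,2$ and three worlds $w,e,\lambda$. The atoms $p,p',q$ all hold at the actual world $w$. Only $q$ fails at $e$, and only $p$ and $p'$ fail at $\lambda$. Agent $1$ confuses $w$ with $e$, agent $0$ confuses $e$ with $\lambda$, and there is no other uncertainty. Let $\alpha=\tell(0,\{0,1\},p)$ and $\beta=\tell(2,\{0,2\},p')$. After $\alpha$, agent $1$ knows $q$, because at $e$ the speaker would not have known $p$. After $\beta,\alpha$, agent $1$ does not know $q$, because at $e$ the speaker could have ruled out $\lambda$ by hearing $\beta$. So an extra message can prevent an agent from learning a fact.
\end{example}

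We measure depth in a way that does not depend on a particular planner.

\begin{definition}[Reasoning Depth]
The \emph{reasoning depth} $\rd_\Dom(n)$ is the least $b$ such that any two $b$-bisimilar states have the same solutions of length at most $n$ in the domain $\Dom$.
\end{definition}

A planner that sees the initial state only to a smaller depth cannot always tell which of these sequences are solutions. For a domain over a network, Proposition~\ref{prop:bbm} gives $\rd_\Dom(n)\le n+\mathsf o$.

\begin{theorem}[Dichotomy]\label{th:main}
Let $\Net$ be a network of height $h$.
\begin{compactenum}
\item If $\Net$ is laminar, then every domain $\Dom$ over $\Net$ with $m$ messages has $\rd_\Dom(n)\le(m+1)^h+\mathsf o$ for all $n$. A single algorithm decides plan existence for all domains over laminar networks.
\item If $\Net$ is not laminar, then there is a domain $\Dom_\times$ over $\Net$, consisting of $58$ messages with atomic contents and a goal $\Box_i q$, such that $\rd_{\Dom_\times}(n)=\Theta(n)$. It is undecidable whether a given state has a solution in $\Dom_\times$.
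\end{compactenum}
\end{theorem}

\paragraph{Histories}
Both parts of the proof use the following notation. Fix a model $M$ and a sequence $\pi=\alpha_1,\dots,\alpha_n$ of actions of a domain over a network. A \emph{trace} is a sequence $x=x_1\cdots x_t$, with $t\le n$, in which $x_r$ is an event of $\alpha_r$. Its prefix of length $r-1$ is $x_{<r}$. For traces of equal length, $x\sim_i y$ means that $x_r\sim_i y_r$ for all $r$. A \emph{history} $(w,x)$ is \emph{legal} if it is a world of $M\otimes\alpha_1\otimes\dots\otimes\alpha_t$.

A time $r$ is a \emph{sending} of $x$ if $\alpha_r$ is a message and $x_r=\mathit{sent}$. We write $i_r$ and $\phi_r$ for its speaker and content. A sending is \emph{fresh} if it is the first sending of that message in $x$. For any history, legal or not, let
\[
\Poss_i(w,x)=\{w'\sim_i w\mid (w',y)\text{ is legal for some }y\sim_i x\}.
\]
We say that $(w,x)$ \emph{licenses} $\tell(i,G,\phi)$ if $\phi$ holds in $M$ throughout $\Poss_i(w,x)$. The atoms of $\phi$ never change, so a legal history licenses the message iff it satisfies $\Box_i\phi$. We will often use the following immediate fact.
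\begin{quote}
(V) Whether $(w,x)$ licenses a message with speaker $i$ depends only on the $\sim_i$-classes of $w$ and $x$.
\end{quote}

\begin{lemma}\label{lem:legal}
For each trace $x$ there is a propositional formula $\chi_x$, depending only on the events of propositional actions in $x$, such that in every model $M$ the following holds: $(w,x)$ is legal iff $(M,w)\models\chi_x$ and $(w,x_{<r})$ licenses $\alpha_r$ for each fresh sending $r$ of $x$.
\end{lemma}
\begin{proof}
Messages change no atoms. Hence the valuations along $(w,x)$ are determined by the valuation of $w$ and the events of propositional actions. Let $\chi_x$ describe the initial valuations for which the preconditions of all these events hold. By induction on the length of $x$, the history is legal iff $\chi_x$ holds at $w$ and every sending is licensed. Prefixes of legal histories are legal, so $\Poss_i(w,x_{<r})$ can only shrink as $r$ grows. Thus a message that is licensed once stays licensed, and it suffices to check the fresh sendings.
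\end{proof}

\section{Laminar Networks}
In this section $\Net$ is laminar of height $h$, and $\Dom$ is a domain over $\Net$ with $m$ messages.

\subsection{One Bound for Plans of Every Length}
To interpret a message, a listener considers what the speaker knew before she first sent it. At that point the channel had carried fewer distinct messages, and larger channels had carried no more. The listener may be unsure about the speaker's other channels, but in a laminar network all of these are smaller. This suggests a lexicographic measure.

Let $\hgt(G)<h$ be the largest number of channels in a chain strictly below $G$. Let $f_G(x)\le m$ be the number of fresh sendings of $x$ on channel $G$. The \emph{rank} of $x$ for agent $i$ is
\[
\rk_i(x)=\sum_{G\in\Net,\ i\in G}f_G(x)\,(m+1)^{\hgt(G)}.
\]
It depends only on the $\sim_i$-class of $x$. The channels containing $i$ form a chain and so have distinct heights. Hence $\rk_i(x)<(m+1)^h$.

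\begin{lemma}\label{lem:rank}
If $r$ is a fresh sending of $x$ that $i$ hears, then $\rk_{i_r}(x_{<r})<\rk_i(x)$.
\end{lemma}
\begin{proof}
Let $G$ be the channel of $r$. It contains both $i$ and $i_r$, and every channel $H$ containing $i_r$ is comparable with $G$. If $H\supseteq G$, then $i\in H$ and $f_H(x_{<r})\le f_H(x)$, with strict inequality for $H=G$. So these channels contribute at most $\rk_i(x)-(m+1)^{\hgt(G)}$ to $\rk_{i_r}(x_{<r})$. The channels $H\subsetneq G$ containing $i_r$ have distinct heights below $\hgt(G)$. They contribute at most $(m+1)^{\hgt(G)}-1$.
\end{proof}

A listener must also consider messages that she does not hear, and these may have high rank. We discard the irrelevant ones by passing to a causal past in the style of \citet{Lam78} and \citet{CM86}, with only fresh sendings counted as causal links. Call a trace $y$ \emph{$i$-lean} if $\rk_{i_r}(y_{<r})<\rk_i(y)$ for every fresh sending $r$ of $y$.

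\begin{lemma}\label{lem:lean}
If $(w,y)$ is legal, then $(w,y')$ is legal for some $i$-lean $y'\sim_i y$.
\end{lemma}
\begin{proof}
Let $Z$ be the least set of sendings of $y$ that contains all sendings heard by $i$ and, for each fresh $r\in Z$, all earlier sendings heard by $i_r$. Obtain $y'$ by making the sendings outside $Z$ silent. Then $y'\sim_i y$ and $\chi_{y'}=\chi_y$.

With any sending, $Z$ contains all earlier sendings on the same channel. So the fresh sendings of $y'$ are the fresh sendings of $y$ that lie in $Z$. For each such $r$ we have $y'_{<r}\sim_{i_r}y_{<r}$. By (V) and Lemma~\ref{lem:legal}, $(w,y')$ is legal.

Each fresh $r\in Z$ is heard either by $i$ or by the speaker of a later fresh $r'\in Z$. In the first case Lemma~\ref{lem:rank} gives $\rk_{i_r}(y_{<r})<\rk_i(y)$. In the second it gives $\rk_{i_r}(y_{<r})<\rk_{i_{r'}}(y_{<r'})$. By downward induction on $r$,
\[
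\rk_{i_r}(y'_{<r})=\rk_{i_r}(y_{<r})<\rk_i(y)=\rk_i(y').\qedhere
\]
\end{proof}

\begin{theorem}[Depth Bound]\label{th:bound}
For every action sequence $\pi$ there is a formula of modal depth at most $(m+1)^h+\mathsf o$ that holds in exactly the states from which $\pi$ is a solution.
\end{theorem}
\begin{proof}
For a trace $x$, an agent $i$ and a content $\phi$, define
\[
\leg_x=\chi_x\wedge\bigwedge_{r\text{ fresh in }x}\kappa(i_r,x_{<r},\phi_r),
\qquad
\kappa(i,x,\phi)=\Box_i\Bigl(\bigl(\bigvee_{\substack{y\sim_i x\\ y\ i\text{-lean}}}\leg_y\bigr)\to\phi\Bigr).
\]
This is a recursion on the length of $x$. By induction on that length, $\leg_x$ holds at $w$ iff $(w,x)$ is legal (Lemma~\ref{lem:legal}), and $\kappa(i,x,\phi)$ holds at $w$ iff $\phi$ holds throughout $\Poss_i(w,x)$ (Lemma~\ref{lem:lean}).

We claim that $\md(\kappa(i,x,\phi))\le\rk_i(x)+1$, by induction on the rank. If $y\sim_i x$ is $i$-lean, then each conjunct $\kappa(i_r,y_{<r},\phi_r)$ of $\leg_y$ has $\rk_{i_r}(y_{<r})<\rk_i(x)$. So $\md(\leg_y)\le\rk_i(x)$, which proves the claim. It follows that $\md(\leg_x)\le(m+1)^h$ for every trace $x$.

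Next we translate any formula $\psi$ into a formula $\psi^x$ that, whenever $(w,x)$ is legal, holds at $w$ iff $\psi$ holds at $(w,x)$. For an atom we can take $\psi^x$ propositional. The translation commutes with the connectives, and
\[
(\Box_i\psi)^x=\bigwedge_{y\sim_i x}\Box_i(\leg_y\to\psi^y).
\]
By induction on $\psi$ we get $\md(\psi^x)\le(m+1)^h+\md(\psi)$. The required formula is $\leg_x\wedge\phi_g^x$, where $x$ is the trace of actual events of $\pi$.
\end{proof}

\subsection{A Terminating Planning Algorithm}
Propositional actions alone can generate infinitely many states that are pairwise not bisimilar, so ordinary graph search need not stop. Algorithm~\ref{alg:search} discards a state as soon as its canonical $b$-contraction has been seen. It updates exact states and uses contractions only as keys. This is because a contraction need not be an S5 state, and so Theorem~\ref{th:bound} need not apply to it.

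\begin{algorithm}[t]
\caption{Search with contractions as keys}\label{alg:search}
\begin{algorithmic}[1]
\Function{KeyedSearch}{$s_0,\Act,\phi_g$}
\State $b\gets(m+1)^h+\md(\phi_g)$;\ \ $\mathit{queue}\gets\langle s_0\rangle$;\ \ $\mathit{keys}\gets\{\canon{s_0}{b}\}$
\While{$\mathit{queue}$ is not empty}
\State remove the first state $s$ from $\mathit{queue}$
\If{$s\models\phi_g$} \Return the actions that led to $s$
\EndIf
\ForAll{$\alpha\in\Act$ applicable in $s$}
\If{$\canon{s\otimes\alpha}{b}\notin\mathit{keys}$}
\State add $\canon{s\otimes\alpha}{b}$ to $\mathit{keys}$ and $s\otimes\alpha$ to $\mathit{queue}$
\EndIf
\EndFor
\EndWhile
\State \Return \emph{unsolvable}
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Decidability]\label{th:dec}
On tasks over laminar networks, \textnormal{\textsc{KeyedSearch}} terminates. It returns a solution if one exists, and \emph{unsolvable} otherwise.
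\end{theorem}
\begin{proof}
There are finitely many keys, so the search terminates. States are exact, so a returned sequence is a solution. Suppose that the task is solvable but the queue runs empty. Among the enqueued states choose $s$ with a shortest solution. That solution is not empty, so write it as $\alpha,\pi$. Some enqueued $s'$ is $b$-bisimilar to $s\otimes\alpha$. By Theorem~\ref{th:bound}, $\pi$ is a solution from $s'$. This contradicts the choice of $s$.
\end{proof}

Theorems~\ref{th:bound} and~\ref{th:dec} prove the first part of Theorem~\ref{th:main}. They also allow us, for this class, to drop plan length from the parameters used by \citet{BBM24}.

\begin{corollary}
Plan existence over laminar networks, with no limit on plan length, is fixed-parameter tractable in $\mathsf a$, $\mathsf p$ and $\mathsf o$.
\end{corollary}
\begin{proof}
Among messages with the same speaker, the same channel and equivalent contents, keep only one. Then $m\le\mathsf a2^{\mathsf a}2^{2^{\mathsf p}}$ and $h\le\mathsf a$. So we can compute from the parameters a bound $K$ on the number of $\bisim_b$-classes, for $b=(m+1)^h+\mathsf o$. By Theorem~\ref{th:bound}, a shortest solution never visits two $b$-bisimilar states, so its length is below $K$. Since $\mathsf c\le1$, it suffices to run \textsc{BoundedSearch} with all bounds from $\mathsf o$ to $K+\mathsf o$.
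\end{proof}

\section{Crossing Channels}
Now let $G_1,G_2\in\Net$ cross. Choose agents $0\in G_1\cap G_2$, $1\in G_1\setminus G_2$ and $2\in G_2\setminus G_1$. We call $0$ the \emph{hub} and $1,2$ the \emph{leaves}. No other agent will speak or occur in the goal. For a \emph{side} $X\in\{1,2\}$, we write $\bar X$ for the other side.

Each leaf hears one channel and must consider all possible sending times on the other. We turn this alternation into a game in which two players place markers on the plan, viewed as a word. The initial state fixes the rules of the game, and the markers act as counters. The main difficulty is that the word is arbitrary, since our actions cannot enforce any regular pattern on it.

\subsection{Letters and Programs}
A \emph{letter} $\ell$ has a side $X$ and is either a \emph{hub letter} or a \emph{leaf letter}. It is an atom, and it also names the message $\tell(0,G_X,\ell)$ or $\tell(X,G_X,\ell)$, respectively. Thus the hub hears all letters, and leaf $X$ hears those of side $X$.

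We use eleven \emph{heads}. Two are the \emph{clocks} $C_1$ and $C_2$. The other nine are \emph{data heads}: a $P$-head $P_\rho$ and a $Q$-head $Q_\rho$ for each \emph{register} $\rho\in\{\rho_1^+,\rho_1^-,\rho_2^+,\rho_2^-\}$, and one more $Q$-head $Q_{\max}$. The letters are as follows.
\begin{compactitem}
\item Each head $g$ has a hub letter $d_g$ and a leaf letter $u_g$, of opposite sides. The side of $d_g$ is $1$ for $C_1$ and the $Q$-heads, and $2$ for $C_2$ and the $P$-heads. We call these $22$ letters \emph{outputs}, and write $\theta_X$ for $d_{C_X}$.
\item Each head $g$ has a further hub letter $d'_g$ and a further leaf letter $u'_g$. Both have the side of $d_g$ if $g$ is a data head, and the side of $u_g$ if $g$ is a clock.
\item Each side $X$ has a leaf letter $\ans_X$, its \emph{answer}.
\item The eleven outputs of side $1$ and $\ans_1$ each have a \emph{starred copy}, with the same side and speaker.
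\end{compactitem}
The domain $\Dom_\times$ consists of these $22+22+2+12=58$ messages and the goal $\Box_0q$, where $q$ is one further atom.

A \emph{requirement} $\ell\prec\ell'$ is an ordered pair of a hub letter and a leaf letter, in either order. It is a \emph{hub} or a \emph{leaf} requirement according to the kind of $\ell'$. The \emph{short link} of a head $g$ is $u_g\prec d_g$. Its \emph{long link} is the chain $u_g\prec d'_g\prec u'_g\prec d_g$.

\begin{definition}[Instructions]\label{def:instr}
An \emph{instruction} of side $X$ consists of the following requirements.
\begin{compactenum}[(a)]
\item \emph{Forward links}, for the heads $g$ with $d_g$ of side $X$. The clock gets its short link. A data head gets its short link, its long link or no link, and we say that it is \emph{kept}, \emph{incremented} or \emph{reset}, respectively.
\item \emph{Backward links}, for the heads $g$ with $u_g$ of side $X$. The clock gets its long link, and each data head gets its short link.
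\item $d\prec\ans_X$ for each hub output $d$ of side $X$, and $\ans_X\prec\theta_{\bar X}$.
\item Any number of \emph{guards} $d_g\prec u_{g'}$ between outputs of side $X$.
\end{compactenum}
The letters of side $X$ that occur in the instruction are its \emph{own} letters.
\end{definition}

All other letters in the instruction are outputs of side $\bar X$, and a leaf requirement involves only own letters. Moreover:
\begin{quote}
($*$) From each own letter, a chain of requirements leads to a hub output of side $\bar X$.
\end{quote}

A \emph{program} is a finite directed graph whose nodes have sides and whose edges join nodes of opposite sides. It has a node $\rt$ of side $1$ with no incoming edges. Every other node carries an instruction of its side. The outputs and the answer of a node are those of its side, except that the root uses the starred copies. The requirements of the root are $d^*\prec\ans_1^*$ for its hub outputs $d^*$. The requirements of an edge $(v,v')$ are those of the instruction at $v'$, with the outputs of side $1$ starred if $v$ is the root.

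\begin{definition}[Game]
Fix a program and a word $\pi=\alpha_1\cdots\alpha_n$ of letters. A \emph{position} $(v,z)$ consists of a node $v$ and a map $z$ from its outputs to $\{1,\dots,n\}$, where leaf outputs may also take the value $\infty$. A \emph{move} along an edge $e=(v,v')$ gives each own letter $\ell$ of $v'$ a time $z'(\ell)$ with $\alpha_{z'(\ell)}=\ell$, so that $z\cup z'$ satisfies each requirement of $e$ as a strict inequality. It leads to $(v',z')$, with $z'$ restricted to outputs. A position is \emph{won} if no move leads from it to a won position.
\end{definition}

So ``won'' means won by the player who has just moved. By (c), the time of the current $\theta_X$ decreases with each move, so the definition is well founded. We also note:
\begin{quote}
($**$) If $u$ is a leaf output of $v$ with $z(u)>z(\theta_X)$, where $X$ is the side of $v$, then replacing $z(u)$ by $\infty$ does not change the available moves.
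\end{quote}
Indeed, if the requirements of an outgoing edge mention $u$, they contain a chain from $u$ to $\theta_X$. Such an edge admits no move in either case.

\subsection{From Programs to States}
We build a model $M_\Gamma$ from a program $\Gamma$, generalizing Example~\ref{ex:timing}. Each world is described by the atoms that are false at it.
\begin{compactitem}
\item There is one \emph{anchor}, at which no atom is false.
\item Each edge $e=(v,v')$ is a world, at which only the answer of $v$ is false.
\item Each node has a \emph{lock} for each of its leaf requirements, and each edge has a lock for each of its hub requirements. At a lock for $\ell\prec\ell'$, exactly $\ell$ and $\ell'$ are false.
\end{compactitem}
For each node $v$ of side $X$, leaf $X$ has an equivalence class $W_v$. It consists of the locks of $v$, the edges entering or leaving $v$, and the anchor if $v$ is the root. For each edge $e$, the hub has a class consisting of $e$ and its locks. All other classes are singletons.

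For two programs, the state $s(\Gamma^-,\Gamma)$ is the disjoint union of $M_{\Gamma^-}$ and $M_\Gamma$ with two changes. Their anchors $w^-$ and $w^+$ form one class of the hub, and $q$ is false at $w^+$. The actual world is $w^-$. The next two lemmas concern this model and an arbitrary word $\pi$.

\begin{lemma}\label{lem:lock}
Let $\lambda$ be a lock for $\ell\prec\ell'$, let $i$ be the speaker of $\ell'$, and let $(w,x)$ be legal with $w\sim_i\lambda$. Then $\lambda\in\Poss_i(w,x)$ iff $\ell$ is not sent in $x$.
\end{lemma}
\begin{proof}
Agent $i$ hears $\ell$. If $\ell$ is sent in $x$, it is sent in every $y\sim_i x$. Then $(\lambda,y)$ is illegal, because $\ell$ is false at $\lambda$.

Otherwise, obtain $y\sim_i x$ by silencing all sendings that $i$ does not hear. We check the sendings of $(\lambda,y)$. Those of $i$ are licensed by (V). Any other sending has a letter different from $\ell$ and $\ell'$, which is therefore true at $\lambda$. Its speaker has the class $\{\lambda\}$, so it is licensed too. Hence $(\lambda,y)$ is legal.
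\end{proof}

For a trace $x$, let $z_x$ map each letter to its first sending in $x$, or to $\infty$ if there is none. In a position $(v,z_x)$ we restrict this map to the outputs of $v$.

\begin{lemma}\label{lem:game}
Let $(w,x)$ be legal with $w\in W_v$. Then $(w,x)$ licenses the answer of $v$ iff all hub outputs of $v$ are sent in $x$ and $(v,z_x)$ is won.
\end{lemma}
\begin{proof}
We use induction on the length $t$ of $x$. Let $X$ be the side of $v$. Within $W_v$, the answer of $v$ is false exactly at the outgoing edges and at the locks that place a hub output before the answer. By Lemma~\ref{lem:lock}, all these locks lie outside $\Poss_X(w,x)$ iff all hub outputs of $v$ are sent. Assume that they are. It remains to show, for each edge $e=(v,v')$, that $e\in\Poss_X(w,x)$ iff some move along $e$ leads from $(v,z_x)$ to a won position.

($\Rightarrow$) Let $(e,y)$ be legal with $y\sim_X x$, and let $\ell\prec\ell'$ be a requirement of $e$. The speaker of $\ell'$ has a lock for it in her class of $e$. By Lemma~\ref{lem:lock}, if $\ell'$ is sent in $y$, then $z_y(\ell)<z_y(\ell')$. The traces $x$ and $y$ agree on side $X$, so by ($*$) all own letters of $v'$ are sent in $y$. Their first sendings form a move $z'$. Let $r=z'(\ans_{\bar X})$. The legal history $(e,y_{<r})$ licenses the answer of $v'$, so $(v',z_{y_{<r}})$ is won by the induction hypothesis. This position differs from $(v',z')$ only on leaf outputs $u$ with $z'(u)>r>z'(\theta_{\bar X})$. By ($**$), $(v',z')$ is won.

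($\Leftarrow$) Let $z'$ be a move along $e$ to a won position. By ($*$), all its times are below $t$. Let $y$ be the trace of length $t$ whose sendings are the sendings of $x$ of side $X$ and the times of $z'$. Then $y\sim_X x$. We show by induction that all prefixes of $(e,y)$ are legal. So let $r$ be a sending of $y$ with $(e,y_{<r})$ legal. There are three cases.

If the speaker is leaf $X$, then $\alpha_r$ is licensed by (V), since $e\sim_X w$.

Suppose that the speaker is the hub or leaf $\bar X$, and $\alpha_r\ne\ans_{\bar X}$. In the speaker's class of $e$, the atom $\alpha_r$ is false only at locks for requirements $\ell\prec\alpha_r$ of $e$. Since $z'$ is a move, each such $\ell$ is sent in $y_{<r}$. So $\alpha_r$ is licensed by Lemma~\ref{lem:lock}.

Finally, let $\alpha_r=\ans_{\bar X}$. By (c), all hub outputs of $v'$ are sent in $y_{<r}$. The position $(v',z_{y_{<r}})$ is won by ($**$). So $\alpha_r$ is licensed by the outer induction hypothesis.
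\end{proof}

The hub learns $q$ when she hears an answer that leaf $1$ could not have given at $w^+$. Hence a solution must expose a difference between the two games. We say that $z$ \emph{separates} on $\pi$ if $(\rt,z)$ is a position that is won in $\Gamma^-$ and not won in $\Gamma$.

\begin{proposition}\label{prop:separate}
If $\pi$ is a solution from $s(\Gamma^-,\Gamma)$, then some $z$ separates on $\pi$. Conversely, suppose that $\ans_1^*$ occurs in $\pi$ exactly once, at the end, and that the first occurrences of the starred outputs separate on $\pi$. Then $\pi$ is a solution.
\end{proposition}
\begin{proof}
Let $x$ be the trace in which every letter of $\pi$ is sent. The hub hears all letters. So $\pi$ is a solution iff $(w^-,x)$ is legal and $(w^+,x)$ is not. At either anchor, every letter other than $\ans_1^*$ is true throughout its speaker's class, and is thus always licensed.

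If $\pi$ is a solution, let $r$ be the first time that is not licensed at $w^+$. Then $\alpha_r=\ans_1^*$, and $x_{<r}$ is legal at both anchors. Lemma~\ref{lem:game}, applied at both, shows that $z_{x_{<r}}$ separates. For the converse, apply the same lemma at both anchors just before the last letter.
\end{proof}

\subsection{Counting with Greedy Moves}
Call a move \emph{greedy} if it places the own letters of each forward link as early as that link allows, and those of each backward link as late as that link allows. For a reset head, this means placing $d_g$ at its first occurrence in $\pi$. Greedy heads thus travel by ``next occurrence'' and ``previous occurrence'' steps, like the turtle programs of \citet{STV01} and the rankers of \citet{WI09}.

\begin{lemma}\label{lem:greedy}
Allowing only greedy moves does not change which positions are won. From a given position, all greedy moves along an edge lead to the same position.
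\end{lemma}
\begin{proof}
The second statement is immediate. For the first, take any move. Shift its forward links as far left as possible and its backward links as far right as possible, leaving the answer in place. Different heads use different letters, so the shifts are independent. Hub outputs move left and leaf outputs move right, which preserves requirements (c) and (d). The result is a greedy move.

For the next move, hub outputs serve only as upper bounds and leaf outputs only as lower bounds. So every move from the new position is also a move from the old one. If the old position is won, then so is the new one. The statement follows by induction on the time of $\theta_X$.
\end{proof}

From now on we write programs as nondeterministic flowcharts of \emph{commands}. A command is a node of side $2$ followed by a node of side $1$, its only successor. The first node keeps, increments or resets each $P$-head, and the second does so for each $Q$-head. Heads that are not mentioned are kept. If one of $g,g'$ is a $P$-head and the other a $Q$-head, the \emph{test} $[g<g']$ is the command that keeps all heads and has the guard $d_g\prec u_{g'}$ in the node of the appropriate side. No other command has guards.

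The root leads to a single command, which resets all data heads. There is one final node $\acc$, of side $2$, which keeps the $P$-heads and has no guards and no successors. We obtain $\Gamma^-$ from $\Gamma$ by deleting $\acc$. The \emph{count} of a data head is the number of its increments since its last reset.

\begin{lemma}\label{lem:heads}
For each word $\pi$ and data head $g$ there are nondecreasing partial functions $U_g,D_g$, defined on an initial segment of $\mathbb N$, with $U_g(k)<D_g(k)$ and the following property. If a greedy play from the root passes a test $[g<g']$ while $g$ and $g'$ have counts $k$ and $l$, then $D_g(k)<U_{g'}(l)$.
\end{lemma}
\begin{proof}
Let $U_g(0)$ be the last occurrence of $u_g$ before the first $d_g$. Given $U_g(k)$, find the leftmost occurrence of $d'_gu'_gd_g$ as a subsequence after $U_g(k)$, and let $U_g(k+1)$ be the last $u_g$ before its end. Let $D_g(k)$ be the first $d_g$ after $U_g(k)$. Both functions are nondecreasing.

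Since $U_g(k)$ is the last $u_g$ before some $d_g$, it is also the last $u_g$ before $D_g(k)$. So keeping $g$ moves it from $U_g(k)$ to $D_g(k)$, and the next backward link returns it to $U_g(k)$. By definition, a reset or an increment followed by the backward link leads to $U_g(0)$ or $U_g(k+1)$, respectively. Hence a test places $d_g$ at $D_g(k)$ and $u_{g'}$ at $U_{g'}(l)$.
\end{proof}

On an arbitrary word, different heads may advance at different speeds, and then tests say little about counts. On the following words they compare counts exactly.

\begin{definition}\label{def:regular}
For $R,N\ge1$, the word $\pi_{R,N}$ consists of \emph{rounds} $0,\dots,R$, followed by $\ans_1^*$. Each round lists first all letters $u_g,u'_g$, then all letters $d_g,d'_g$ other than $\theta_1,\theta_2$, and then $\theta_1,\ans_1,\theta_2,\ans_2$. The letters $d'_g$ of the $P$-heads are omitted from round $N$ on. Each starred output is inserted once, directly after the letter it copies: in round $0$ for data heads, in round $R$ for $\theta_1$, and in round $R-1$ for $u_{C_2}$.
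\end{definition}

\begin{lemma}\label{lem:regular}
Let $R\ge2J+1$. Consider greedy plays on $\pi_{R,N}$ from the root position given by the starred outputs. During the first $J$ commands, counting $\acc$ as a command, the move to a node is impossible in exactly two cases: the node increments a $P$-head of count at least $N$, or it contains the guard of a test $[g<g']$ and the count of $g$ is at least that of $g'$.
\end{lemma}
\begin{proof}
A greedy short link stays in its round. A long forward link advances by one round, provided that $d'_g$ is available, and a long backward link goes back by one round. By induction, the $j$-th command places both $\theta_2$ and $\theta_1$ in round $R-j$, and places $u_{C_2}$ in round $R-j-1\ge0$. A data head of count $k$ has its outputs placed in round $k$, where $k\le j\le R-j$.

So (c) can be met by placing both answers in round $R-j$. There $\ans_2$ precedes the previous $\theta_1$, which lies in round $R-j+1$, and $\ans_1$ precedes $\theta_2$. Within a round, each $u_{g'}$ precedes each $d_g$. Hence a guard holds iff the count of $g$ is smaller than that of $g'$. Finally, a $P$-head finds its letter $d'_g$ iff its count is below $N$.
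\end{proof}

\section{Soundness, Completeness and Lower Bounds}
We reduce from the halting problem for two-counter machines started with both counters zero, which is undecidable \citep{Min67}. A machine instruction increments a counter, or jumps if a counter is zero and otherwise decrements it, or halts. To \emph{add one to a register} $\rho$ means to increment both $P_\rho$ and $Q_\rho$. The value of $\rho$ is their common count. Given a machine, let $\Gamma$ be the following program.
\begin{compactenum}
\item Reset all data heads.
\item Increment all $P$-heads. Test $[Q<P]$ for every $Q$-head $Q$ and $P$-head $P$. Then either go to Step~3, or increment all $Q$-heads and repeat Step~2.
\item Reset all data heads except $Q_{\max}$. Add one to $\rho_1^-$ and to $\rho_2^-$.
\item Follow the machine, representing the value $\gamma_j$ of counter $j$ by $\rho_j^+-\rho_j^-=2\gamma_j-1$. For an increment, add two to $\rho_j^+$. For a zero test, either test $[P_{\rho_j^+}<Q_{\rho_j^-}]$ and take the zero branch, or test $[P_{\rho_j^-}<Q_{\rho_j^+}]$, add two to $\rho_j^-$ and take the other branch.
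\item When the machine halts, test $[P_\rho<Q_{\max}]$ for every register $\rho$, and go to $\acc$.
\end{compactenum}
Step~2 checks that the heads are calibrated on an initial range of counts. Step~5 checks that the simulation stayed within that range. A play may also end early because the word lacks some letter. This affects $\Gamma$ and $\Gamma^-$ alike, which is why the initial state compares the two.

\begin{theorem}[Soundness]\label{th:sound}
If $s(\Gamma^-,\Gamma)$ has a solution in $\Dom_\times$, then the machine halts.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:separate}, some $z$ separates on the solution $\pi$. By Lemma~\ref{lem:greedy}, the greedy plays from $(\rt,z)$ are not the same in $\Gamma$ and $\Gamma^-$. So some greedy play in $\Gamma$ reaches $\acc$. Suppose that it performs Step~2 exactly $N$ times. Then $Q_{\max}$ has count $N-1$ from Step~3 on, and Lemma~\ref{lem:heads} gives
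\[
D_Q(l)<U_P(l+1)\qquad\text{for all $l<N$, all $Q$-heads $Q$ and all $P$-heads $P$.}
\]
We claim that if the play later passes a test $[P<Q]$ with counts $k$ and $l$, and $l<N$, then $k\le l$. Otherwise
\[
U_Q(l)<D_Q(l)<U_P(l+1)\le U_P(k)<D_P(k),
\]
which contradicts Lemma~\ref{lem:heads}.

Applied to Step~5, the claim shows that all registers end with values below $N$. Registers never decrease in Step~4, so the claim also applies to every test there. If the play takes a zero branch, then $\rho_j^+\le\rho_j^-$, so $\gamma_j\le0$. If it takes the other branch, then $\rho_j^-\le\rho_j^+$, so $\gamma_j\ge1$. By induction, the values $\gamma_j$ stay nonnegative and the play follows the run of the machine. It reaches Step~5, so the machine halts.
\end{proof}

\begin{theorem}[Completeness]\label{th:complete}
If the machine halts, then $s(\Gamma^-,\Gamma)$ has a solution in $\Dom_\times$.
\end{theorem}
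\begin{proof}
Choose $N$ such that all register values in the simulation of the run are below $N-1$. Consider the executions of the flowchart in which tests compare counts and no $P$-head may exceed count $N$. They perform Step~2 at most $N$ times, and in Step~4 they follow the run of the machine. So they all have fewer than $J$ commands, for some $J$. Let $\pi=\pi_{2J+1,N}$, and let $z$ give the times of the starred outputs. By Lemma~\ref{lem:regular}, the greedy plays from $(\rt,z)$ are exactly these executions.

The only guards of side $1$ are those of Step~2, and they always hold. So every maximal greedy play ends at $\acc$ or at a node of side $1$. In $\Gamma^-$ only the second case occurs. By backward induction, the positions reached in $\Gamma^-$ are won exactly when their side is $1$. In particular, $(\rt,z)$ is won in $\Gamma^-$.

In $\Gamma$, the play that performs Step~2 exactly $N$ times reaches $\acc$. Its last position is won, so the position before it is not. Each earlier position of side $2$ has only one greedy successor. Going backwards along the play, we find that its positions of side $2$ are won and its positions of side $1$ are not. So $z$ separates, and $\pi$ is a solution by Proposition~\ref{prop:separate}.
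\end{proof}

The state $s(\Gamma^-,\Gamma)$ is computable from the machine, and $\Dom_\times$ does not depend on the machine. Hence plan existence in $\Dom_\times$ is undecidable. The next result completes the proof of Theorem~\ref{th:main}.

\begin{theorem}[Linear Depth]\label{th:linear}
We have $n/46-O(1)\le\rd_{\Dom_\times}(n)\le n+1$.
\end{theorem}
\begin{proof}
The upper bound follows from Proposition~\ref{prop:bbm}. For the lower bound, let $\Gamma_k$ be a line of $k\ge1$ commands followed by $\acc$, where the first command resets all data heads and the others keep them. By Lemma~\ref{lem:regular}, the greedy play on $\pi_{2k+3,1}$ runs to the end of the line. It has $2k$ moves in $\Gamma_k^-$ and $2k+1$ moves in $\Gamma_k$. So the root position is won in the former and not in the latter. By Proposition~\ref{prop:separate}, this word is a solution from $s=s(\Gamma_k^-,\Gamma_k)$. Its length is at most $46(2k+4)+12$. By the same proposition, $s'=s(\Gamma_k^-,\Gamma_k^-)$ has no solution.

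The state $s'$ arises from $s$ by deleting the edge into $\acc$, the locks of that edge, and the locks of $\acc$. The edge into the $j$-th node after the root is at distance $j+1$ from the actual world. So all deleted worlds are at distance at least $2k+2$, and $s\bisim_{2k+1}s'$. Hence $\rd_{\Dom_\times}(92k+196)\ge2k+2$. The bound follows because $\rd_{\Dom_\times}$ is nondecreasing.
\end{proof}

\section{Discussion}
For sincere factual messages between S5 agents, three properties of a network coincide: it is laminar, all domains over it have bounded reasoning depth, and plan existence over it is decidable. On laminar networks, adding up the depths of the actions overestimates the required depth by an unbounded amount. On all other networks the sum is correct up to a constant factor in the worst case, although nobody ever announces ignorance or mentions another agent's knowledge.

\citet{BBM24} mention guessing a good initial bound as future work. For laminar networks, Theorem~\ref{th:bound} gives a bound that can be read off the domain and used safely in Algorithm~\ref{alg:search}. For $\Dom_\times$, no computable function of the initial state bounds the least value at which \textsc{BoundedSearch} succeeds on solvable tasks, since such a function would decide plan existence.

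Our results leave several questions open. We have not determined the complexity of the laminar case, or whether the exponent $h$ is necessary. We assume reliable channels on which every member may speak, so lossy and one-way channels need their own classification. The same holds for messages about changing facts or about knowledge. Finally, the lower bounds rely on outsiders knowing which message may be sent at each step. They say nothing about asynchronous communication, or about outsiders who believe that nothing has happened, as in several existing benchmarks.

\end{document}
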